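# The Price of Just-in-Time Relaying in Energy Harvesting Networks with Finite Batteries: Offline and Online Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates to a destination over a layered $L$-hop network of energy harvesting nodes, with error-free links, fixed service times and centralized control. With two hops and infinite batteries, it is known to be age-optimal to relay *just in time*, so that no update waits at a relay. We study the largest factor, over all energy arrivals, by which this rule can increase the average age of information when batteries are finite and hold at least $B$ energy units. In the *offline* problem, this factor is at most $1+1/B$ on every line network, and long lines attain the bound in the limit. Over all layered networks, its worst case lies between $10^{-4}(L/\ln L)^{1/B}$ and $23L^{1/B}$. Batteries of size $\Omega(\log L)$ are therefore necessary and sufficient for a bounded worst-case loss. On the other hand, with one extra unit of capacity per battery, just-in-time relaying matches every buffered schedule on every such network. In the *online* problem with zero service times, the extra-unit result and the logarithmic threshold continue to hold, and the loss on lines is at most $1+2/(B+1)$ under any arrival law.

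## I. Introduction

The *age of information* (AoI) measures how old a receiver's knowledge of a remote process is [1]. When transmitters harvest their energy, keeping the age low is a matter of deciding when to spend each energy unit. The single-hop problem is well understood. Offline and online policies were developed in [2]–[4], and threshold policies were shown to be optimal for finite batteries under Poisson arrivals in [5], [6].

A network adds the decision of whether an update should ever wait at a relay. The closest earlier work is that of Arafa and Ulukus [7]. For two hops and infinite batteries, they show that it should not: the source should transmit *just in time* (JIT) for the relay to forward. Their offline result holds for every arrival sequence, and reduces the network to a single node. Finite batteries are left there as a future direction. Other multihop work treats queueing disciplines without energy constraints [8], average transmission budgets [9], [10], and hardness and scheduling algorithms for energy harvesting networks with interference [11]. To our knowledge, the loss caused by JIT relaying under finite batteries has not been quantified in this literature.

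Finite batteries give data buffers a second use. A node with a full battery can transmit early, leave the update at the next relay, and collect energy that would otherwise overflow. In this paper, we determine how much this can be worth. We call the worst-case ratio between the best JIT age and the best unrestricted age the *price* of JIT relaying. In the offline setting, we show the following.

1. On any layered network, one extra unit of capacity per battery lets a JIT schedule match any buffered schedule at all times (Theorem 1).
2. Without that unit, the price on a line is at most $1+1/B$, and no smaller bound holds for all lengths. For two hops with battery sizes $B_1$ and $B_2$, it lies between $1+1/(B_1+B_2)$ and $1+2/(B_1+B_2+1)$ (Theorem 2).
3. Over all layered $L$-hop networks, the worst price is $L^{1/B}$, up to absolute constants and a factor $(\ln L)^{1/B}$ (Theorems 3 and 4).

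Thus the principle of [7] survives finite batteries approximately on lines, but can fail by a polynomial factor once routes cross. This failure occurs even with instantaneous links, periodic arrivals, and JIT policies that choose routes freely and know the future. For zero service times, we also give online counterparts under arbitrary arrival laws (Theorem 5).

We note that several of our tools come from combinatorics. Lemma 3 is a case of the existence of kernels in interval catch digraphs [12]. Theorem 3 uses the local lemma as it is used for independent transversals [13]. The graph in Lemma 4 adapts the labeling construction of Chuzhoy, Guruswami, Khanna and Talwar for directed routing with congestion [14]. We prove the versions that we need.

## II. System Model and Problem Formulation

The nodes are arranged in layers $1,\dots,L+1$, with $L\ge2$. The source is alone in layer $1$, the destination is alone in layer $L+1$, and every link goes from one layer to the next. A *route* is a path from the source to the destination, and so has $L$ transmitting nodes. A *line* has one node per layer.

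The source generates updates at will. A transmission carries one update, consumes one energy unit, and is error-free. It takes a fixed service time $d_i\ge0$ in layer $i$, and we set $d\triangleq\sum_i d_i$. Relays have unlimited data buffers, and may hold, reorder or discard updates. A schedule is *JIT* if no delivered update waits at any node.

Node $v$ has a battery of integer size $B_v\ge1$ that is full at time $0$. We set $B\triangleq\min_vB_v$. Energy arrives in integer amounts, finitely many units in any bounded interval. An arrival is stored before any transmission at the same instant, and overflow is lost.

Let $N_v(s,t]$ be the energy arriving at $v$ in $(s,t]$, and let $n_v[s,t]$ be the number of transmissions that $v$ starts in $[s,t]$. Unrolling the battery recursion shows that the battery level after time $t$ is $\min_{0\le s\le t}\{B_v+N_v(s,t]-n_v[s,t]\}$. The *energy causality constraints* are therefore

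$$n_v[s,t]\le B_v+N_v(s,t],\qquad \forall v,\quad 0\le s\le t. \tag{1}$$

We also impose *spacing constraints* with a parameter $\delta\ge0$. The transmissions of each node start at least $\delta$ apart, and receptions at the destination are at least $\delta$ apart. No other interference is modeled.

The AoI at time $t$ is $a(t)\triangleq t-u(t)$, where $u(t)$ is the largest time stamp received by time $t$ and $u(0)=0$. We write $A_T\triangleq\int_0^Ta(t)\,dt$.

### A. The Offline Setting

Here the arrivals are known in advance. Let $A_T^*$ and $A_T^J$ be the infima of $A_T$ over all feasible schedules and over feasible JIT schedules, respectively. Let

$$\rho^*\triangleq\limsup_{T\to\infty}\frac{A_T^*}{T},\qquad \rho^J\triangleq\limsup_{T\to\infty}\frac{A_T^J}{T}.$$

The *price* $\Pi$ of a network is the supremum of $\rho^J/\rho^*$ over all arrival sequences with $0<\rho^*<\infty$. We denote by $\Pi(L,B)$ the supremum of $\Pi$ over $L$-hop networks whose batteries all have size at least $B$.

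We make two reductions. First, set the clock of layer $i$ back by $d_1+\dots+d_{i-1}$. Transmissions become instantaneous, the constraints keep their form, and every long term average age decreases by exactly $d$. Upper bounds on the price for $d=0$ therefore hold for all service times. Our lower bounds carry over as well, because stretching their time axis makes $d$ and $\delta$ negligible. *We take $d=0$ in all proofs.*

Second, we discard undelivered updates and keep one route for each delivered update. The *lifetime* of an update is the interval $[g,r]$ from its generation to its reception. We also discard, one at a time, updates with $g=0$ and updates whose lifetime contains another lifetime. This preserves feasibility and the age. The remaining updates satisfy $0<g_1<\dots<g_n$ and $r_1<\dots<r_n\le T$.

We note that [7] allows only one update in the network at a time. Such schedules satisfy our spacing constraints with $\delta=d$, and the two models then have the same JIT schedules. The buffered schedules in our lower bounds also have one update in the network at a time. Our offline results therefore hold under that formulation too.

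By the definition of the age,

$$A_T=\text{area}\{(u,t):0<u<t<T,\ [u,t]\text{ contains no lifetime}\}. \tag{2}$$

In a JIT schedule the lifetimes are points. If they cut $[0,T]$ into gaps of lengths $X_0,X_1,\dots$, then $A_T=\frac12\sum_lX_l^2$. Moreover, for $k\ge1$,

$$\text{area}\{(u,t):[u,t]\text{ contains exactly }k\text{ updates}\}=\sum_lX_lX_{l+k}\le2A_T. \tag{3}$$

Finally, if JIT schedules can send at most $\Psi$ updates in each period of length $P$, then the Cauchy–Schwarz inequality gives

$$\rho^J\ge \frac{P}{2\Psi}. \tag{4}$$

### B. The Online Setting

Here the arrivals are random, with an arbitrary joint law across nodes and time. A central controller observes them causally and may randomize. The objective is $\limsup_T\mathbb E[A_T]/T$. The *online price* is the supremum, over arrival laws, of the ratio between the optimal JIT value and the optimal unrestricted value. Shifting clocks does not preserve causality, so *in the online setting $d=0$ is an assumption*.

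## III. The Offline Problem

### A. Solution Building Block: The Shadow Schedule

**Definition 1 (Shadow Schedule).** Given a feasible schedule, set $z_0=0$. Let $z_l$ be the first time at which the schedule delivers an update generated after $z_{l-1}$. At each time $z_l$, $l\ge1$, the shadow schedule sends a fresh update just in time along the route of that delivered update.

**Lemma 1.** *The age of the shadow schedule never exceeds that of the original schedule. Its transmission counts $\hat n_v$ satisfy*

$$\hat n_v[0,t]\le n_v[0,t],\qquad \hat n_v[s,t]\le n_v[s,t]+1.$$

**Proof:** Suppose the original delivers an update with time stamp $g$. Either a shadow update has already been sent at or after $g$, or one is sent now. This proves the claim about the age.

Each shadow transmission by $v$ corresponds to a distinct original transmission by $v$ that is no later. This gives the first inequality. For the shadow update at $z_l$, that original transmission lies in $(z_{l-1},z_l]$. It therefore lies in $[s,t]$ for every shadow update in $[s,t]$ except possibly the first. ∎

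**Theorem 1.** *In any layered network, increase every battery size by one, keeping the arrivals and the initial energy unchanged. Then for every schedule feasible with the original batteries, there is a JIT schedule feasible with the enlarged batteries whose age is no larger at any time.*

**Proof:** The new energy constraints are $\hat n_v[0,t]\le B_v+N_v(0,t]$ and $\hat n_v[s,t]\le B_v+1+N_v(s,t]$. The shadow schedule satisfies them by Lemma 1 and (1). Its update times are reception times of the original, and so are at least $\delta$ apart. ∎

Without the extra unit, some shadow updates may have to be omitted. We call a set of $B+1$ shadow updates a *conflict* if they are consecutive among the shadow updates passing through some node.

**Lemma 2.** *A subsequence of the shadow schedule that omits a member of every conflict is feasible with the original batteries.*

**Proof:** Suppose that $k$ retained updates pass through $v$ during $[s,t]$. If $k\le B$, then (1) holds. Otherwise, an omitted update through $v$ lies between the first and the last of them. Then $k\le\hat n_v[s,t]-1\le n_v[s,t]$, and (1) holds again. ∎

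### B. Line Networks

Number the transmitting nodes $1,\dots,L$, and define

$$\gamma\triangleq\max_{\emptyset\ne S\subseteq\{1,\dots,L\}}\frac{|S|-1}{\sum_{i\in S}B_i}. \tag{5}$$

On a line, the shadow schedule uses transmission times of the last node, and so never overloads that node. The next lemma shows that any node can play this role. Its proof is in Appendix A.

**Lemma 3.** *Consider a feasible schedule on a line and a node $i$. There is a set $Z_i$ of transmission times of node $i$ that meets every lifetime and satisfies*

$$|Z_i\cap[s,t]|\le n_j[s,t]+\mathbb 1_{j\ne i},\qquad\forall j,\quad s\le t.$$

We now have the following theorem, whose proof is in Appendix B.

**Theorem 2.** *On every line network,*

$$1+\gamma\;\le\;\Pi\;\le\;\min\left\{1+\frac1B,\ 1+\frac{2\gamma}{1+\gamma}\right\}. \tag{6}$$

*If all batteries have size $B$, then $\gamma=(L-1)/(LB)$. Hence the supremum of the price over such lines is exactly $1+1/B$.*

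Observe that (6) determines the excess $\Pi-1$ within a factor of two for every line and every choice of batteries. For two hops, $\gamma=1/(B_1+B_2)$. JIT relaying is thus strictly suboptimal for some arrivals whenever both batteries are finite, and the loss vanishes as *either* battery grows.

### C. General Networks

With several routes, different nodes carry different subsequences of updates, and one set of omissions must resolve all of their conflicts. The next theorem bounds the cost of doing so. Its proof is in Appendix C.

**Theorem 3.** *For all $L\ge2$ and $B\ge1$, we have $\Pi(L,B)\le23L^{1/B}$. In addition, $\Pi(L,B)\le1+4e/m$ whenever*

$$m\triangleq\left\lfloor\frac{B+1}{\ln\left(e(B+1)^3L\right)}\right\rfloor\ge2 .$$

A matching lower bound has to overcome rerouting, since a JIT schedule may switch routes at any shared node. We use the following structure. A *lane system* consists of $M$ *lanes* and $2H$ *stages*. At each stage, the lanes are partitioned into *groups* of size $B+1$, and each group is one relay. Each lane contributes a link from its group at every stage to its group at the next stage. The first $H$ stages form the first half, and the others form the second half.

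**Lemma 4.** *Let $B,R\ge1$ be integers, and let $H=\lceil8(B+1)(8R)^B\ln(8RB^3)\rceil$. There is a lane system with $M\le4H^7$ such that:*

1. *The only path from the first relay of a lane to its last relay is the lane itself.*
2. *If nonnegative integer loads on the lanes sum to at most $B$ on every group of one half, then the total load is less than $2M/R$.*

The proof is in Appendix D. We combine copies of this system with periodic arrivals that let a buffered schedule use each relay $B+1$ times per period. To obtain this extra use, an update must cross the first half before a certain instant, and the second half no earlier than that instant. A JIT update cannot do both. This gives the following theorem, whose proof is in Appendix E.

**Theorem 4.** *Let $B,R\ge1$ be integers. There is a layered network with all batteries of size $B$, with*

$$L_0\le17(B+1)(8R)^B\ln(8RB^3)$$

*hops and at most $L_0^9$ nodes, and there are periodic arrivals, such that $\rho^*\le1$ and $\rho^J\ge R/16$ when $d=\delta=0$. Consequently, for all $L\ge2$ and $B\ge1$,*

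$$\Pi(L,B)\ge10^{-4}\left(\frac{L}{\ln L}\right)^{1/B}. \tag{7}$$

The next corollary now follows from Theorems 3 and 4.

**Corollary 1.** *Let $L\to\infty$. For fixed $B$, $\Pi(L,B)=L^{1/B+o(1)}$. If $B$ varies with $L$, then $\Pi(L,B)$ is bounded if and only if $B=\Omega(\log L)$, and it tends to $1$ if $B/\log L\to\infty$.*

## IV. The Online Problem

A controller can simulate any online policy on virtual batteries fed by the observed arrivals. With zero service times, it can then produce the shadow schedule causally. What remains is to choose the omissions causally.

**Definition 2 (Randomized Shadow Policy).** Toss an independent coin for each shadow update, with probability $p\triangleq(8BL^2)^{-1/B}$ of heads. An update is *blocked* if, for some node on its route, the previous $B$ shadow updates through that node all had heads. An update is sent if it has heads and is not blocked.

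This policy omits a member of every conflict, and is therefore feasible by Lemma 2. The proof of the next theorem is in Appendix F.

**Theorem 5.** *Let $d=0$. Fix any arrival law and any online policy, with area $A_T$. Each of the following is achieved by an online JIT policy, with area $A_T'$, for all $T$ simultaneously:*

1. *With one extra unit of capacity per battery, $A_T'\le A_T$ on every sample path.*
2. *On a line with the original batteries, $\mathbb E[A_T']\le\left(1+\frac2{B+1}\right)\mathbb E[A_T]$.*
3. *On any layered network with the original batteries, $\mathbb E[A_T']\le38L^{2/B}\,\mathbb E[A_T]$.*

*The lower bounds in (6) and (7) also hold for the online price.*

We note that the worst online price is thus also bounded exactly when $B=\Omega(\log L)$. Over lines with unit batteries, its supremum is exactly $2$.

## V. Numerical Examples

Consider two hops with unit batteries and $d=\delta=0$. For integers $k\ge0$, the source harvests at $k+0.01$ and $k+0.015$, and the relay harvests at $k+0.02$ and $k+0.025$. Now remove the relay's arrivals in $(0.025,2.02)$ and the source's arrivals in $(2.015,4.01)$, and repeat these removals with period $3$.

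A buffered schedule can still transmit from the source at every $k+0.01$ and from the relay at every $k+0.02$. Its average age is $0.51$. For a JIT schedule, the two outages cover the whole period and each admits one update. Its average age is at least $0.75$ by (4).

The table evaluates Theorems 2 and 5 for equal batteries, with upper bounds rounded up.

| $B$ | Two hops, offline | Supremum over lines, offline | Supremum over lines, online |
|---|---|---|---|
| 1 | 1.5 to 1.667 | 2 | 2 |
| 2 | 1.25 to 1.4 | 1.5 | 1.5 to 1.667 |
| 5 | 1.1 to 1.182 | 1.2 | 1.2 to 1.334 |
| 10 | 1.05 to 1.096 | 1.1 | 1.1 to 1.182 |

## VI. Conclusions and Future Directions

The worst-case value of relay buffers has been studied for layered energy harvesting networks with finite batteries. Offline, buffers are never worth more than one extra unit of capacity per battery. They improve the age by a factor of at most $1+1/B$ on lines, which is tight for long lines, but by a factor as large as $L^{1/B+o(1)}$ on general networks with fixed $B$. Logarithmic batteries are necessary and sufficient for a bounded worst-case loss, both offline and, with zero service times, online.

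Some gaps remain. We have not found the exact price of a line of fixed length, or removed the factor $(\ln L)^{1/B}$ in (7). The online exponent is only located between $1/B$ and $2/B$. Our lower bounds use periodic arrivals, and do not determine the loss under a particular law such as Poisson arrivals. It would also be of interest to characterize the topologies that have a bounded price, and to treat positive service times online.

## Appendix

### A. Proof of Lemma 3

We may assume that the $k$th transmission of every node belongs to update $k$, since sorting two lists preserves a termwise inequality between them. Let $y_1\le\dots\le y_n$ be the transmission times of node $i$, so that $y_k\in[g_k,r_k]$. Write $k\to k'$ if $y_{k'}\in[g_k,r_k]$.

We first show that every nonempty set of updates has a member $k$ such that, within the set, $k\to k'$ implies $k'\to k$. Otherwise, there is a cycle of arcs none of which can be reversed. Let $m$ be its smallest index, with $u\to m\to w$ on the cycle. Since $m\not\to u$ and $y_u\ge y_m$, we have $y_u>r_m\ge y_w$, and hence $u>w$. Then $g_w<g_u\le y_m\le y_w\le r_w$. This gives $w\to m$, a contradiction.

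Select such a $k$, delete every $k'$ with $k'\to k$ (including $k$), and repeat on the remaining updates. Every update then has an arc to a selected update, and no arc joins two distinct selected updates. Let $Z_i$ consist of the times $y_k$ of the selected updates. It meets every lifetime, and the required inequality is immediate for $j=i$.

If $k<k'$ are selected, then $r_k<y_{k'}$ and $y_k<g_{k'}$. Hence $[y_k,y_{k'}]$ contains the transmission of update $k$ by every node $j>i$, and the transmission of update $k'$ by every node $j<i$. An interval containing $q$ points of $Z_i$ therefore contains at least $q-1$ transmissions of each node $j\neq i$. ∎

### B. Proof of Theorem 2

*The bound $1+1/B$.* Take a feasible schedule with area $A_T$. Set $g_0=0$ and $r_{n+1}=T$, and define the windows $J_k\triangleq(g_k,r_{k+1})$ for $0\le k\le n$. They cover $[0,T]$ up to finitely many points. By (2), the area of $\bigcup_kJ_k\times J_k$ is $2A_T$.

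Let $\ell_0(t)$ be the length of the longest window containing $t$. The section of the above union at $t$ has length at least $\ell_0(t)$, so $\int_0^T\ell_0\le2A_T$. Let $\ell\triangleq\max\{\ell_0,\delta\}$. Only $J_0$ and $J_n$ can be shorter than $\delta$, and each adds at most $\delta^2/4$ to the integral. Thus

$$\int_0^T\ell(t)\,dt\le2A_T+\frac{\delta^2}{2}. \tag{8}$$

Let $\nu$ be the measure with density $1/\ell$. Then $\nu(J_k)\le1$ for all $k$. We claim that if $s>0$ and $[s,t]$ contains exactly $q$ lifetimes, then

$$\nu[s,t]<q+1. \tag{9}$$

To see this, let $k$ be the last index with $g_k<s$. Then $t\le r_{k+q+1}$. The closures of $J_k,\dots,J_{k+q}$ cover $[g_k,r_{k+q+1}]$, and $(g_k,s)$ has positive measure. This proves (9).

Now send JIT updates at the times $t_j\le T$ defined by $\nu[0,t_j]=j(1+1/B)$, $j\ge1$. They are at least $\delta$ apart because $\ell\ge\delta$. An interval with at most $B$ of them satisfies (1). Suppose an interval contains exactly $t_j,\dots,t_{j+k}$, with $k\ge B$. Then $\nu[t_j,t_{j+k}]\ge k+1$, so by (9) it contains at least $k+1$ lifetimes. Every node transmits at least $k+1$ times there in the original schedule, and (1) holds again.

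Each gap $I$ of the new schedule satisfies $|I|^2\le\nu(I)\int_I\ell\le(1+1/B)\int_I\ell$, by the Cauchy–Schwarz inequality. Summing and using (8), we get

$$A_T^J\le\left(1+\frac1B\right)\left(A_T+\frac{\delta^2}4\right),$$

which gives the bound.

*The bound $1+2\gamma/(1+\gamma)$.* By (5), $\sum_i(1-\gamma B_i)^+\le1$. We can thus choose weights $w_i\ge(1-\gamma B_i)^+$ that sum to $1$. Let $\alpha\triangleq1/(1+\gamma)$, and note that $\alpha\ge1/2$. Using Lemma 3, define

$$\mu(I)\triangleq\alpha\sum_iw_i|Z_i\cap I|.$$

For every node $j$,

$$\mu[s,t]\le\alpha\left(n_j[s,t]+1-w_j\right)\le\alpha\left((1+\gamma)B_j+N_j(s,t]\right)\le B_j+N_j(s,t]. \tag{10}$$

Also, $\mu$ is at most $1$ on any single point and on any half-open interval of length $\delta$.

We round $\mu$ by systematic sampling. Let $U$ be uniform on $[0,1)$, and send a JIT update whenever $\lfloor\mu[0,t]+U\rfloor$ increases. An interval $I$ receives at most $\lceil\mu(I)\rceil$ updates. Since the right side of (10) is an integer, the schedule is feasible. The probability that $I$ receives no update is

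$$(1-\mu(I))^+\le\sum_iw_i\left(1-\alpha|Z_i\cap I|\right)^+=\sum_iw_i\left(\mathbb 1_{|Z_i\cap I|=0}+(1-\alpha)\mathbb 1_{|Z_i\cap I|=1}\right).$$

Each $Z_i$ meets every lifetime, so its area as a JIT schedule is at most $A_T$ by (2). Integrating over $I=[u,t]$ and using (3) bounds the expected area by $(1+2(1-\alpha))A_T$, as required.

*The lower bound.* Take $S=\{i_1<\dots<i_m\}$ with $m\ge2$, and $0<\epsilon<1/(L+1)$. Set

$$P\triangleq\sum_{i\in S}B_i+m-1,\qquad k_m\triangleq0,\qquad k_{h-1}\triangleq k_h+B_{i_h}+1\quad(1\le h\le m),$$

so that $k_0=P+1$. For every integer $k\ge0$, give node $i$ exactly $B_i$ units at each of the times $k+i\epsilon$ and $k+(i+\frac12)\epsilon$. Then remove the arrivals of node $i_h$ in the interior of

$$O_h\triangleq\left[k_h+(i_h+\tfrac12)\epsilon,\ \ k_{h-1}+i_h\epsilon\right),$$

and in the interiors of its translates by positive multiples of $P$. Since $P\ge B_{i_h}+2$, the arrivals at the endpoints remain.

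Let node $i$ transmit update $k$ at time $k+i\epsilon$. Inside each of its outages, the node starts full and transmits $B_i$ times. Every other transmission coincides with an arrival. The schedule is therefore feasible, and $\rho^*\le\frac12+(L-1)\epsilon$.

The outage $O_{h-1}$ starts before $O_h$ ends, because $i_{h-1}+\frac12<i_h$. Similarly, $O_m+P$ starts before $O_1$ ends. The outages thus cover all times after the start of $O_m$. A JIT update uses every node at the same instant, so by (1) each copy of $O_h$ contains at most $B_{i_h}$ updates. By (4), $\rho^J\ge P/(2\sum_{i\in S}B_i)$. Letting $\epsilon\to0$ and maximizing over $S$ gives $\Pi\ge1+\gamma$. ∎

### C. Proof of Theorem 3

We use the following form of the Lovász local lemma; see [15, Theorem 1.1]. Suppose finitely many bad events are determined by independent variables. Suppose that each has probability at most $q$ and shares variables with at most $D$ others, where $eq(D+1)\le1$. Then with positive probability no bad event occurs. Moreover, if an event $F$ shares variables with at most $D$ bad events, then $\mathbb P(F\mid\text{no bad event})\le e\,\mathbb P(F)$.

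Split the shadow schedule into blocks of $m$ consecutive updates, padding the last block with dummies. Independently in each block, mark one update uniformly at random. We associate one bad event with each conflict. An update belongs to at most $(B+1)L$ conflicts, and a conflict meets at most $B+1$ blocks. We may therefore take $D+1=(B+1)^2mL$.

For the first bound, let $m=\lceil(e(B+1)^2L)^{1/B}\rceil$ and *keep* only the marked updates. A conflict is fully kept with probability at most $m^{-(B+1)}$, so the local lemma applies. By Lemma 2, some outcome is feasible. Each of its gaps is a union of at most $2m-1$ shadow gaps. By the Cauchy–Schwarz inequality, the area grows by a factor of at most

$$2m-1\le8eL^{1/B}+1\le23L^{1/B}.$$

For the second bound, take $m$ as in the theorem and *omit* the marked updates. A conflict has no marked member with probability at most $e^{-(B+1)/m}\le1/(e(B+1)^3L)$. Since $m\le B+1$, the local lemma applies. Conditioned on no bad event, the schedule is feasible and each update is omitted with probability at most $e/m$.

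Since $m\ge2$, no three consecutive updates are omitted. The increase in area is then at most the sum, over omitted updates, of the squares of the two adjacent shadow gaps. Its conditional expectation is at most $(2e/m)\sum_lX_l^2$, which is $4e/m$ times the shadow area. Lemma 1 completes both bounds. ∎

### D. Proof of Lemma 4

Set $c\triangleq B+1$, $K\triangleq4cRB^2$ and $Q\triangleq2HK^2$. The lanes are the pairs $(i,x)\in\{1,\dots,K\}\times\mathbb Z_Q^2$. Since $K\le H$, we have $M=KQ^2\le4H^7$.

At stage $z$, lane $(i,x)$ has *position* $x+z(i,i^2)\in\mathbb Z_Q^2$. Each position holds exactly $K$ lanes at each stage. Partition them uniformly at random into groups of size $c$, independently over stages and positions.

*Property 1.* Every link changes the position by $(j,j^2)$, where $j$ is the first coordinate of its lane. A path between the ends of lane $(i,x)$ thus satisfies

$$\sum_{z=1}^{2H-1}(j_z,j_z^2)\equiv(2H-1)(i,i^2)\pmod Q.$$

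All coordinates on both sides lie in $[0,Q)$, so equality holds over the integers. Hence $\sum_z(j_z-i)^2=0$, and the path is the lane itself.

*Property 2.* We show that with positive probability the following holds in a given half:

$(*)$ For each $j\in\{1,\dots,B\}$, every set of at least $M/(Rj^2)$ lanes has more than $B/j$ members in some group.Fix $j$, a set $X$ of $s=\lceil M/(Rj^2)\rceil$ lanes, and a stage. Call a position *heavy* if it holds $y\ge K/(2Rj^2)$ lanes of $X$. In that case $y\ge2c$. The heavy positions together hold at least $s/2$ lanes of $X$.

At a heavy position, perform $\lfloor y/(2c)\rfloor\ge y/(4c)$ trials. In each trial, take an unexposed lane of $X$ and reveal its $B$ partners one at a time, in random order. At least $y/2$ lanes of $X$ remain unexposed throughout. Given the past, each revealed partner is therefore in $X$ with probability at least $f\triangleq1/(4Rj^2)$.

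The partners contain $\lfloor B/j\rfloor$ disjoint batches of $j$ consecutive draws. Given the past, each batch meets $X$ with probability at least $1-(1-f)^j\ge1/(8Rj)$. If all the batches do, the group has more than $B/j$ members in $X$. Since $8Rj\le(8R)^j$, each trial succeeds with conditional probability at least $(8R)^{-B}$.

There are at least $s/(8c)$ trials per stage. All trials in the half thus fail with probability at most

$$\exp\left(-\frac{Hs}{8c(8R)^B}\right)\le(8RB^3)^{-s}.$$

There are at most $(eM/s)^s\le(eRB^2)^s$ choices of $X$. Summing over $X$ and $j$, the probability that $(*)$ fails is at most $B\cdot e/(8B)<1$. The halves are independent, so some outcome satisfies $(*)$ in both.

Now take loads as in Property 2. No load exceeds $B$. The set of lanes with load at least $j$ has at most $B/j$ members in each group of the half. By $(*)$, it has fewer than $M/(Rj^2)$ elements. Summing over $j$ bounds the total load by $(\pi^2/6)M/R<2M/R$. ∎

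### E. Proof of Theorem 4

*The network.* Take $W\triangleq BR$ disjoint copies of the system in Lemma 4, indexed by $w=0,\dots,W-1$. Index the lanes by $v=0,\dots,M-1$. For each $v$, add an *entry* relay and an *exit* relay shared by all copies. The source links to every entry relay, and entry relay $v$ links to the first relay of lane $v$ in every copy. The last relay of lane $v$ in every copy links to exit relay $v$, which links to the destination.

The network is layered with $L_0=2H+3$ hops, which satisfies the stated bound. Since $W\le H$, it has at most $HMW+2M+2\le14H^9\le L_0^9$ nodes.

*The arrivals.* The period is $P\triangleq MW$, and we describe the period $[0,P)$. Call $[vW,(v+1)W)$ *phase* $v$, and set $t_{v,w}\triangleq vW+w$.

- The source and the entry and exit relays of lane $v$ each receive one unit at every time $t_{v,w}$.
- Every group relay receives $B$ units at the start of the period.
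- A first-half relay in copy $w$ receives one more unit at $t_{v,w}+\frac12$, where $v$ is the *smallest* lane in its group.
- A second-half relay in copy $w$ receives one more unit at $t_{v,w}+\frac12$, where $v$ is the *largest* lane in its group.

*A buffered schedule.* At time $t_{v,w}$, send an update through entry relay $v$ and the first half of lane $v$ in copy $w$. Hold it for half a time unit, and then complete its route.

A first-half relay transmits once, is refilled by its extra unit, and transmits $B$ more times. A second-half relay transmits $B$ times, and uses its extra unit for its last transmission. Every other node receives a unit for each update that it carries. The schedule is thus feasible. Its age runs from $\frac12$ to $\frac32$ between receptions, so $\rho^*\le1$.

*JIT schedules.* Consider any one period. Call an update sent in phase $v$ *regular* if it uses entry relay $v$ and exit relay $v$. An entry or exit relay harvests only during its own phase. By (1), it transmits at most $B$ times before that phase and at most $B$ times after it. There are therefore at most $4BM=4P/R$ irregular updates.

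By Property 1, a regular update in phase $v$ follows lane $v$ in some copy $w$. Call it *early* if it is sent before $t_{v,w}+\frac12$, and *late* otherwise.

All late updates through a first-half relay occur at or after that relay's last arrival of the period. By (1), there are at most $B$ of them. Property 2 then shows that each copy carries fewer than $2M/R$ late updates. Similarly, all early updates through a second-half relay precede its extra arrival, so there are at most $B$ of them. Each copy thus carries fewer than $2M/R$ early updates.

In total, a period contains at most $4P/R+4MW/R=8P/R$ updates. By (4), $\rho^J\ge R/16$.

*Proof of (7).* Let $y\triangleq(L/\ln L)^{1/B}$. If $y<272$, then (7) follows from $\Pi\ge1$. Otherwise, take $R=\lfloor y/272\rfloor$. Then

$$17(B+1)(8R)^B\le(272R)^B\le\frac L{\ln L},\qquad 8RB^3\le(64R)^B\le L,$$

so $L_0\le L$. Insert a line of $L-L_0$ relays before the destination, each harvesting one unit at every half-integer time. Both age bounds are unchanged, and

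$$\Pi(L,B)\ge\frac R{16}\ge\frac y{8704}\ge10^{-4}y .\qquad∎$$

### F. Proof of Theorem 5

Part 1 follows from the proof of Theorem 1, since the shadow schedule is causal. The lower bounds follow because the instances in Appendices B and E are deterministic, so their buffered schedules are online policies.

For parts 2 and 3, condition on the shadow schedule, which is independent of the additional randomization. Suppose that any $k$ given consecutive shadow updates are all omitted with probability at most $f_k$. By (2), (3) and Lemma 1, the conditional expectation of $A_T'$ is at most

$$\left(1+2\sum_{k\ge1}f_k\right)A_T. \tag{11}$$

On a line, omit every $(B+1)$th shadow update, with a uniformly random offset. This is feasible by Lemma 2. Here $f_1=1/(B+1)$ and $f_k=0$ for $k\ge2$, which proves part 2.

For part 3, use Definition 2. Each update is blocked with probability at most $\beta\triangleq Lp^B=1/(8BL)$. Each coin affects the blocking of at most $\kappa\triangleq BL$ updates. Let $b_1,\dots,b_k$ be the blocking indicators of $k$ consecutive updates.

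Blocking is determined by earlier coins. Hence the probability that at least $k/2$ of these updates are unblocked, and that all the unblocked ones have tails, is at most $(1-p)^{k/2}$. Therefore

$$f_k\le(1-p)^{k/2}+\mathbb P\left(\sum_lb_l\ge\frac k2\right).$$

The last probability is at most $2\beta$ by Markov's inequality. For a second bound, we use Finner's inequality [16]. It states that if $Y_l\ge0$ are functions of independent variables, and each variable affects at most $\kappa$ of them, then $\mathbb E\prod_lY_l\le\prod_l(\mathbb E[Y_l^\kappa])^{1/\kappa}$. Taking $Y_l=\beta^{-b_l/\kappa}$, for which $\mathbb E[Y_l^\kappa]\le2$, gives

$$\mathbb P\left(\sum_lb_l\ge\frac k2\right)\le\beta^{k/(2\kappa)}\,2^{k/\kappa}=(4\beta)^{k/(2\kappa)}.$$

We use the first bound for $k\le2\kappa$ and the second for $k>2\kappa$. Since $4\beta\le\frac12$ and $\kappa\beta=\frac18$,

$$\sum_{k\ge1}f_k\le\frac2p+4\kappa\beta+16\kappa\beta=\frac2p+\frac52 .$$

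The factor in (11) is thus at most $6+4(8BL^2)^{1/B}\le38L^{2/B}$. ∎
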